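# Long Records in Data-Driven Model Reference Adaptive Control: Small Noise Can Replace the Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent data-driven model reference adaptive control (MRAC) law computes its gains from sample covariances and stops recording after finitely many samples. This paper determines how its gains depend on the length of the record. We study the law in the limit of dense sampling and fast adaptation, with a finitely exciting offline record, a multisine reference, and white noise of small intensity $\sigma$ in the input channels. The matching error is small uniformly in the record length if and only if the reference model is persistently excited. Otherwise, a record of length of order $\sigma^{-2}$ produces an error that does not vanish with $\sigma$. We then follow the loop for all time, for single-input systems of order $n$ whose reference has exactly $n$ spectral lines, under an explicit root-locus and filter condition. With probability tending to one as $\sigma\to0$, the feedforward gain converges to zero and the poles converge to within $O(\sigma^2)$ of the reference frequencies. The loop becomes a noise-driven oscillator. Its state is uncorrelated with the reference, yet carries a fraction of the power of each reference harmonic that tends to a limit in $[1/5,1)$. For every first-order system this limit is the same constant, numerically about $0.53$.

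## 1. Introduction

Adaptive laws that work well without noise may drift when noise is present [3]. The classical safeguard is persistent excitation [4,5]. Concurrent learning, combined adaptation and data informativity methods obtain parameter convergence from weaker conditions by storing data [2,6,7]. Their appeal is that information collected once remains available afterwards.

This study concerns the law of Wang, Baldi and van Waarde [1], which brings this idea to plants with process noise. The law accumulates sample covariances of filtered signals up to a time $t_M$ and then freezes them. For each fixed record, [1] gives the limit matching error and a signal-to-noise condition for stability, without persistent excitation. The choice of $t_M$ is left free. The simulations of [1] contain a hint that it matters: for a constant reference, online data did not always reduce the error.

A first question is therefore how long one may record. The limit gains of [1] regress the input on the state and its derivative, so they are a form of inverse regression [8]. Regressions with noisy regressors are known to be biased on a fixed dataset, both in feedforward learning [9] and in model reference control [10]. Here the dataset is not fixed, since the biased controller generates the next data. We show that this brings persistent excitation back as a necessary condition.

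A second question is where the loop goes if recording never stops. The known results on least-squares adaptive control concern forward models in discrete time. Such regulators can be destabilized by suitably chosen small disturbances [11]. Under martingale noise, however, they track every bounded reference optimally, for minimum-phase single-input plants satisfying coprimeness and nondegeneracy conditions [12]. Fixed points of retraining on closed-loop data are studied in [13,14]. To our knowledge, none of these works follows an inverse-regression controller to its limit. We find that the gains converge and the limit loop is stable, while the tracking error stays of order one as the noise vanishes.

In the setting of Section 2, the main contributions are as follows:

- For multi-input systems, persistent excitation is necessary and sufficient for robustness that is uniform in the record length. Without it, the critical length is of order $\sigma^{-2}$ (Theorem 1).
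- For single-input systems that are one spectral line short of persistent excitation and satisfy conditions (H1) and (H2) below, we compute the limit poles and the limit state covariance to leading order (Theorem 2).
- These conditions hold for all first-order systems, for all second-order systems with a fast enough filter, and for suitable reference frequencies in every order (Proposition 1).

The proofs use averaging with correctors, in the tradition of [15,16]. The difficulty is that the damping of the loop vanishes with $\sigma$, while the estimates must hold on an infinite horizon.

Section 2 formulates the problem, Section 3 contains the results, Section 4 gives examples, and Section 5 concludes.

*Notation:* The symbols $\top$, $*$ and $\dagger$ denote transpose, conjugate transpose and pseudo-inverse. The $L^2[0,t]$ norm is $\|\cdot\|_t$, and $C$ is a constant independent of $\sigma$ and $t$ that may change from line to line. An event holds *with high probability* (w.h.p.) if its probability tends to one as $\sigma\to0$. We use $O_P$ and $o_P$ for bounds in probability.

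Adapting a notation of [17], we write $f\prec g$ or $f=O_\prec(g)$ if, for some fixed $p$, w.h.p. $|f(t)|\le g(t)\log^p(t+1/\sigma)$ on the whole time interval considered. We write $\mathsf o$ for any quantity that is w.h.p. bounded there by $\sigma^\delta$, for some $\delta>0$.

Two standard facts follow from the exponential martingale inequality and a union bound over dyadic intervals. A fixed stable linear system driven by a Wiener process $\beta$ has state $\prec1$. If $g\prec(1+t)^p$ is adapted and $p\ge0$, then $\int_0^tg\,d\beta\prec(1+t)^{p+1/2}$.

## 2. Problem Formulation

Consider the system and reference model

$$dx=(A_sx+B_su)\,dt+\sigma B_m\,d\beta,\qquad \dot x_m=A_mx_m+B_mr,\qquad x(0)=x_m(0)=0,$$

with $x\in\mathbb R^n$ and $u,r\in\mathbb R^m$. The Wiener process $\beta$ has covariance $\Sigma_\beta>0$, taken to be $1$ if $m=1$. We assume that $A_m$ is Hurwitz, $(A_m,B_m)$ is controllable, $\operatorname{rank}B_m=m$, and

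$$A_s+B_sK=A_m,\qquad B_sL=B_m$$

for some $K$ and $L$. Then $L$ is invertible, and the noise model covers any white noise that acts through all input channels and no others.

The reference is a real trigonometric polynomial $r(t)=\sum_jr_je^{i\omega_jt}$, with distinct $\omega_j$ and nonzero $r_j$. Each term is a *spectral line*. Put $\chi=(x,r)$ and $\chi_m=(x_m,r)$, and let $\mathcal V\subseteq\mathbb R^{n+m}$ be the span of the steady-state values of $\chi_m$. The reference model is *persistently excited* if $\mathcal V=\mathbb R^{n+m}$. For $m=1$ this means at least $n+1$ spectral lines [18].

As in [1], a superscript $f$ denotes filtering by $1/(d/dt+\rho)$ from a zero initial state, with $\rho>0$, and $x^{df}=x-\rho x^f$. An offline record is obtained from rest with a fixed continuous input on a fixed interval, under independent noise of the same intensity. We assume that for $\sigma=0$ its Gram matrix of $(x^f,u^f)$ is positive definite. The symbol $\int^t$ denotes integration over the offline record and over $[0,t]$.

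With $X=(x^f,x^{df})$ and $R_m=\begin{bmatrix}I&0\\A_m&B_m\end{bmatrix}$, we study the law

$$u=\hat Kx+\hat Lr,\qquad \begin{bmatrix}\hat K(t)&\hat L(t)\end{bmatrix}=\Big(\int^tu^fX^\top\Big)\Big(\int^tXX^\top\Big)^\dagger R_m. \tag{1}$$

The law of [1] uses sample covariances $\mathcal U,\mathcal D$ in place of the two integrals, and the gains $\mathcal U\Psi$ with $\dot\Psi=-\Gamma(\mathcal D\Psi-R_m)$. Its gains converge to $\mathcal U(t_M)\mathcal D(t_M)^\dagger R_m$. The next lemma links it to (1). Let $d\nu=-\rho\nu\,dt+d\beta$ be the filtered noise, and define

$$\varphi=\begin{bmatrix}x^f\\L^{-1}(u^f-Kx^f)+\sigma\nu\end{bmatrix},\qquad \mathcal G=\int^t\varphi\varphi^\top,\qquad \Delta=\sigma\Big(\int^t\nu\varphi^\top\Big)\mathcal G^{-1}.$$

**Lemma 1.** *W.h.p., $\mathcal G(0)\ge I/C$. On this event the closed loop has a unique global solution, the matching error $[A_m-A_s-B_s\hat K\ \ B_m-B_s\hat L]$ equals $B_m\Delta$, and*

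$$dx=(A_mx+B_mr-B_m\Delta\chi)\,dt+\sigma B_m\,d\beta,\qquad \Delta\mathcal G\Delta^\top\le\sigma^2\int^t\nu\nu^\top. \tag{2}$$

*Moreover, fix $\sigma$, $T$ and a noise path in this event. Run the law of [1] with $\Gamma=gI$, sampling step $T/M$ and $t_M=T$. Its limit gains tend to $[\hat K(T)\ \hat L(T)]$ as first $g\to\infty$ and then $M\to\infty$.*

*Proof.* The first claim follows from the assumption on the offline record. Filtering the plant equation gives $X=R_m\varphi$ and $u^f=[K\ L]\varphi-\sigma L\nu$. Since $R_m$ has full column rank, $R_m^\top(R_m\mathcal GR_m^\top)^\dagger R_m=\mathcal G^{-1}$. Hence $[\hat K\ \hat L]=[K\ L]-L\Delta$, which gives the matching error and the dynamics. The inequality in (2) holds because $\Delta\varphi$ is an orthogonal projection of $\sigma\nu$. It bounds $\Delta$ on finite intervals and so excludes finite escape.

For large $M$ we have $\operatorname{im}\mathcal D=\operatorname{im}R_m$, and always $\ker\mathcal D\subseteq\ker\mathcal U$. After each sample, $\mathcal U\Psi$ therefore stays bounded and approaches $\mathcal U\mathcal D^\dagger R_m$ at a rate proportional to $g$. The limit $g\to\infty$ is thus (1) with Riemann sums. For a fixed noise path the loop is a locally Lipschitz integral equation, and Gronwall's inequality gives the limit $M\to\infty$. ∎

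Thus $B_m\Delta(T)$ is the final matching error when recording stops at time $T$.

**Problem 1.** *Determine when $\Delta(T)\to0$ as $\sigma\to0$ uniformly in $T$. When this fails, determine the behaviour of the closed loop as $T\to\infty$.*

## 3. Main Results

Section 3.1 answers the first part of Problem 1. Section 3.2 prepares the single-input case, Section 3.3 gives its long-run behaviour, and Section 3.4 verifies the assumptions used there.

### 3.1 Excitation and the length of the record

**Theorem 1.** *In the setting of Section 2, the following hold.*

- *(a) $\sup_{t\ge0}\|\Delta(t)\|/\sqrt{1+t}=O_P(\sigma)$.*
- *(b) If the reference model is persistently excited, then $\sup_{t\ge0}\|\Delta(t)\|=O_P(\sigma)$.*
- *(c) Otherwise, there is a constant $C$ such that, for every sufficiently small fixed $\tau>0$, w.h.p. $\|\Delta(\tau/\sigma^2)\|\ge\tau/C$.*

*Proof.* Let $d\tilde e=A_m\tilde e\,dt+B_m\,d\beta$ with $\tilde e(0)=0$. By ergodicity,

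$$\int^t|\nu|^2+\|\tilde e\|_t^2\le J_t:=H+C_1t,$$

where $C_1$ is a constant and $H\ge1$ is a finite random variable whose law does not depend on $\sigma$. By (2), $\operatorname{tr}\Delta\mathcal G\Delta^\top\le\sigma^2J_t$. Hence $\|\Delta\|\le C\sigma\sqrt{J_t}$, which is (a).

For $t\ge0$ write $\varphi=\chi_m^f+\sigma\varphi^0+\varphi^1$ with $\varphi^0=(\tilde e^f,\nu)$. Both $\varphi^1$ and $x-x_m-\sigma\tilde e$ are outputs of stable linear systems driven by $\Delta\chi$. As long as $\|\Delta\|\le\delta_0$, for a small constant $\delta_0$, the small-gain argument gives

$$\|\varphi^1\|_t\le C\Big(\|\Delta\chi_m\|_t+\sigma\sqrt{J_t}\,\sup_{[0,t]}\|\Delta\|\Big). \tag{3}$$

Let $V$ and $N$ be orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$. The signals $N^\top\chi_m$ and $N^\top\chi_m^f$ decay exponentially, and $\int_0^t\chi_m^f\chi_m^{f\top}\ge tVV^\top/C-CI$. Together with $\mathcal G\ge I/C$, this yields

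$$\mathcal G\ge(I+tVV^\top)/C,\qquad\text{hence}\qquad \|\Delta V\|\le C\sigma\sqrt{J_t/(1+t)}, \tag{4}$$

in either of two situations:

- $\|\varphi-\chi_m^f\|_t\le C$;
- $\mathcal V$ is the whole space and $\|\varphi-\chi_m^f\|_t/\sqrt{1+t}$ is below a small constant.

*(b)* By (3), the second situation holds w.h.p. as long as $\|\Delta\|\le\delta_0$, after decreasing $\delta_0$. Then (4) gives $\|\Delta\|\le C\sigma\sqrt{H+C_1}$, so w.h.p. the level $\delta_0$ is never reached.

*(c)* Put $T=\tau/\sigma^2$. Constants below do not depend on $\tau$. W.h.p. $\sigma^2J_T\le C\tau$, so $\|\Delta\|\le C\sqrt\tau\le\delta_0$ on $[0,T]$. As long as $\|\Delta\chi_m\|_t\le1$, the first situation holds, and (4) gives

$$\|\Delta\chi_m\|_t^2\le C\sigma^2\big(H\log(2+t)+t\big)\le C\tau<1.$$

So (4) holds on all of $[0,T]$, and $\|\varphi-\chi_m^f\|_T\le C\sqrt\tau$. It follows that $\|N^\top\mathcal GN\|\le C$ and $\|N^\top\mathcal GV\|\le C\big(1+\sqrt{\tau(1+t)}\big)$.

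Multiply the normal equation $\Delta\mathcal G=\sigma\int^t\nu\varphi^\top$ by $V$. Since $\int_0^t\nu\chi_m^{f\top}=O_P((1+t)^{2/3})$ uniformly in $t$, we obtain

$$\|\Delta V\|\le O_P\big(\sigma(1+t)^{-1/3}\big)+C\sigma\sqrt\tau.$$

By (3), w.h.p. $\|\varphi^1\|_T\le C\tau$. Multiplying the normal equation at time $T$ by $N$ now gives

$$C\|\Delta(T)\|\ge\tau\,\big\|\mathbb E[\nu\varphi^{0\top}]N\big\|-C\tau^{3/2}-o_P(1),$$

where $\mathbb E$ is the stationary expectation. It remains to show that the first term is nonzero.

Put $G(z)=\begin{bmatrix}(zI-A_m)^{-1}B_m\\I\end{bmatrix}$. From $d\tilde e^f/dt=A_m\tilde e^f+B_m\nu$ we get $\mathbb E[\varphi^0\nu^\top]=G(\rho)\Sigma_\beta/(2\rho)$. Suppose that $N^\top G(\rho)=0$, that is, $\operatorname{im}G(\rho)\subseteq\mathcal V$.

Let $P_1=[I\ \ 0]$ and $P_2=[A_m\ \ B_m]$. The complexification of $\mathcal V$ is spanned by the vectors $G(i\omega_j)r_j$, on which $P_2=i\omega_jP_1$. Hence $P_2\mathcal V\subseteq P_1\mathcal V$ and $(\rho P_1-P_2)\mathcal V=P_1\mathcal V$. The kernel of $\rho P_1-P_2$ is $\operatorname{im}G(\rho)$, so $\dim P_1\mathcal V=\dim\mathcal V-m$. This forces $\mathcal V=P_1\mathcal V\times\mathbb R^m$. Then $P_1\mathcal V$ is $A_m$-invariant and contains $\operatorname{im}B_m$. By controllability $\mathcal V$ is the whole space, a contradiction. ∎

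**Remark 1.** Theorem 1 is consistent with [1], where the record is fixed. It adds a design rule: either stop recording at $T\ll\sigma^{-2}$, or excite the reference model persistently.

### 3.2 The frozen loop and the limit equation

From now on $m=1$ and $r$ has exactly $n$ spectral lines. Examples are a first-order system with a set point and a second-order system with one sinusoid. Define

$$p_1(z)=\det(zI-A_m),\qquad p_0(z)=\prod_j(z-i\omega_j),\qquad p_\ell=\ell p_1+(1-\ell)p_0.$$

Let $\kappa_j$ be the residue of $p_1/p_0$ at $i\omega_j$, and put

$$\psi_j^\circ=\frac{\operatorname{Im}\kappa_j}{\operatorname{Re}\kappa_j},\qquad \gamma_j=\frac{(\omega_j+\rho\psi_j^\circ)\operatorname{Im}\kappa_j}{\rho^2+\omega_j^2},\qquad \alpha_j=\frac{|\kappa_j|^2}{2|r_j|^2\operatorname{Re}\kappa_j},\qquad \mu_0=1-\sum_j\gamma_j.$$

With all polynomials evaluated at $i\omega$, define

$$\mathsf g_0(\ell)=\frac1{2\pi}\int_{\mathbb R}\frac{|p_0|^2}{|p_\ell|^2}\frac{d\omega}{\rho^2+\omega^2},\qquad \mathsf m(\ell)=\frac1{2\pi}\int_{\mathbb R}\frac{\operatorname{Re}(p_1\bar p_0)}{|p_\ell|^2}\frac{d\omega}{\rho^2+\omega^2}.$$

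Our conditions involve only $A_m$, the frequencies and $\rho$:

- **(H1)** $p_\ell$ is Hurwitz for $0<\ell\le1$, and $\operatorname{Re}\kappa_j>0$ for all $j$.
- **(H2)** $\mathsf m(\ell)>0$ for $0<\ell\le1$, and $\sum_j|\gamma_j|\le1/2$.

By continuity, the conditions on $\ell$ extend to $(0,1+\epsilon_0]$ for some $\epsilon_0>0$.

The harmonics $\mathbf v_j=(i\omega_jI-A_m)^{-1}B_mr_j$ of $x_m$ form a basis of $\mathbb C^n$, in which we now work. The steady state of $x_m$ becomes $x_*=(e^{i\omega_jt})_j$. Let $b$ be the coordinate vector of $B_m$, let $k=[r_1\ \cdots\ r_n]$, and let $S=\operatorname{diag}(i\omega_j)$. Then $r=kx_*$, $A_m=S-bk$ and $\kappa_j=r_jb_j$. The matrix $S-\ell bk$ has characteristic polynomial $p_\ell$.

Put $\xi=x^f$, $v=L^{-1}(u-Kx)-kx$ and $\eta=v^f+\sigma\nu$. Define a row vector $c$ and a scalar $\ell$ by writing the last entry of $\Delta$ as $1-\ell$ and setting $c=\Delta\begin{bmatrix}I\\k\end{bmatrix}$. Then $\Delta\varphi=c\xi+(1-\ell)\eta$. With $h=c+\ell k$, Lemma 1 gives

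$$\hat L=\ell L,\qquad A:=A_s+B_s\hat K=S-bh,\qquad v=-hx+\ell kx_*,$$

$$dx=(Sx+bv)\,dt+\sigma b\,d\beta,\qquad \dot\xi=S\xi+b\eta,\qquad d\eta=(v-\rho\eta)\,dt+\sigma\,d\beta. \tag{5}$$

We use the abbreviations

$$\Lambda=\ell+\sigma^2,\qquad \lambda_j=b_jh_j,\qquad \psi_j=\frac{\operatorname{Im}\lambda_j}{\operatorname{Re}\lambda_j},\qquad \theta_j=\frac{\ell\kappa_j}{\lambda_j},\qquad w_j=\frac{\sigma^2|b_j|^2}{2\operatorname{Re}\lambda_j}.$$

When the gains are frozen and $\Lambda$ is small, $\theta_j$ is the tracked fraction of the $j$th harmonic, and $w_j$ is approximately the noise power in that mode. Finally, define $\Sigma,\zeta,\mathsf g,\mathsf f$ by

$$A\Sigma+\Sigma A^*+bb^*=0,\qquad \zeta=(\rho I-A)^{-1}(b-\Sigma h^*),$$

$$\mathsf g=\frac{1-2h\zeta}{2\rho},\qquad \mathsf f=(\rho I+S)^{-1}(\zeta-b\,\mathsf g).$$

**Lemma 2.** *Assume (H1) and fix $C_0$. For all small $\sigma\ge0$ and all gains with*

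$$0<\ell\le1+\epsilon_0,\qquad |c|\le C_0\sigma\sqrt\Lambda,\qquad \operatorname{Re}\lambda_j\ge\Lambda/C_0,$$

*we have $\|e^{tA}\|\le Ce^{-\Lambda t/C}$ and*

$$\Sigma=\operatorname{diag}\Big(\frac{|b_j|^2}{2\operatorname{Re}\lambda_j}\Big)+O(1),\qquad \mathsf g=\frac1{2\rho}+O(\Lambda),\qquad \mathsf f_j=\frac{ib_j(\omega_j+\rho\psi_j)}{2\rho(\rho^2+\omega_j^2)}+O(\Lambda).$$

*The derivatives of $\mathsf g$ and $\mathsf f$ with respect to $h$ are $O(1/\Lambda)$. If $c=0$, then $\mathsf g=\mathsf g_0(\ell)$ and $\mathsf g+k\mathsf f=\mathsf m(\ell)=\mu_0/(2\rho)+O(\ell)$.*

*Proof.* Note that $|h|\le C\Lambda$. For small $\Lambda$, the matrix $A$ has well-conditioned eigenvectors and eigenvalues $i\omega_j-\lambda_j+O(\Lambda^2)$. For $\Lambda$ bounded below, $A$ is within $O(\sigma)$ of a compact set of Hurwitz matrices $S-\ell bk$. This proves the first bound.

The inverse of the Lyapunov operator of $A$ therefore has norm $O(1/\Lambda)$, which gives $\Sigma=O(1/\Lambda)$ and the derivative bounds. The off-diagonal entries of the Lyapunov equation give $\Sigma_{jl}=O(1)$ for $j\ne l$. The diagonal entries then give $2\operatorname{Re}\lambda_j\,\Sigma_{jj}=|b_j|^2+O(\Lambda)$. Hence $(\Sigma h^*)_j=b_j(1-i\psi_j)/2+O(\Lambda)$, and substitution gives $\mathsf g$ and $\mathsf f$.

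For $c=0$, the numbers $\mathsf g$ and $\mathsf g+k\mathsf f$ are the stationary means of $\eta^2$ and $(\eta+k\xi)\eta$ in (5), with frozen gains, zero reference and unit noise. The transfer functions from $\nu$ to $\eta$ and to $\eta+k\xi$ are $p_0/p_\ell$ and $p_1/p_\ell$, so Parseval's identity applies. The expansion of $\mathsf m$ follows from the case $\sigma=0$ by taking real parts. ∎

The limit powers are determined by an ordinary differential equation. For $q\in\mathbb R^n$ and $s>0$, put

$$\vartheta_j=\frac{q_j}{q_j+\alpha_js},\qquad \mu(q,s)=1-\sum_j\gamma_j\Big[1-(1-\vartheta_j)\Big(1-\frac{\vartheta_j}{q_j}\Big)\Big],$$

and consider

$$s\frac{dq_j}{ds}=\frac{\vartheta_j(\vartheta_j-q_j)}{\mu(q,s)},\qquad q_j(0+)=1. \tag{6}$$

**Lemma 3.** *Under (H1) and (H2), equation (6) has a unique solution $q^\circ$. Along it $\mu\in[1/2,3/2]$. Each $q_j^\circ$ is nonincreasing, equals $1+O(s)$, and equals $q_j^\infty+O(1/s)$ for some $q_j^\infty\in[1/5,1)$. If $q$ solves the equation on $[s_1,s_2]$ with an added term $f$ on the right, then*

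$$|q-q^\circ|\le C\Big(|q(s_1)-q^\circ(s_1)|+\int_{s_1}^{s_2}|f|\,\frac{ds}s\Big),$$

*provided the right side is below a fixed constant.*

*Proof.* Consider the region $1-\alpha_js\le q_j\le1$, $q_j>0$. In it $\vartheta_j\le q_j$, so each bracket in $\mu$ lies in $[0,1]$ and $\mu\in[1/2,3/2]$. The region is forward invariant: $q_j$ is nonincreasing, and its derivative vanishes where $q_j+\alpha_js=1$. With $s_j=\alpha_js$,

$$0\le\frac{d}{ds_j}\frac1{q_j}=\frac{q_j+s_j-1}{\mu\,s_j(q_j+s_j)^2}\le\frac2{\max(1,s_j)^2}.$$

So a solution starting from $q_j=1$ satisfies $1/q_j\le5$ and the two expansions. It is not constant, so its limit is below $1$.

On a small fixed neighbourhood of this region, intersected with $q_j\ge1/10$, we have $\mu\ge1/3$. There the $q$-Jacobian of the right side of (6) is $-I/\mu_0+O(s)$ for small $s$, and $O(1/s)$ for large $s$. Its symmetric part is thus at most $C\min(s,1/s)I$, which is integrable against $ds/s$. Gronwall's inequality gives the perturbation bound and uniqueness. It also shows that the solutions with $q_j(s_0)=1$ converge as $s_0\to0$, which gives existence. ∎

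### 3.3 Long-run behaviour

Let $R_*>0$ be the value of $\int^\infty\eta^2$ for $\sigma=0$. It is finite because $\eta$ then decays exponentially.

**Theorem 2.** *Let $m=1$, let $r$ have exactly $n$ spectral lines, and assume (H1) and (H2). There is $\delta>0$ such that the following hold w.h.p. for the law (1).*

- *(a) $A_s+B_s\hat K(t)$ is Hurwitz for every $t\ge0$, the gain $\hat K(t)$ converges, and $\hat L(t)\to0$.*
- *(b) The eigenvalues of $\lim_{t\to\infty}(A_s+B_s\hat K(t))$ are*
$$i\omega_j-\sigma^2\frac{\alpha_j\kappa_j}{q_j^\infty}+O(\sigma^{2+\delta}),\qquad j=1,\dots,n.$$
- *(c) In the original coordinates,*
$$\lim_{t\to\infty}\frac1t\int_0^txx_m^\top=0,\qquad \lim_{t\to\infty}\frac1t\int_0^txx^\top=\sum_jq_j^\infty\,\mathbf v_j\mathbf v_j^*+O(\sigma^\delta).$$
*Hence the mean-square tracking error is $\sum_j(1+q_j^\infty)|\mathbf v_j|^2+O(\sigma^\delta)$, while the mean square of $x_m$ is $\sum_j|\mathbf v_j|^2$.*

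*Moreover, for fixed $\tau$, the closed-loop characteristic polynomial at time $\tau/\sigma^2$ converges in probability to $p_{\bar\ell(\tau)}$, where*

$$\bar\ell'=-\bar\ell\,\mathsf m(\bar\ell)/\bar R,\qquad \bar R'=\mathsf g_0(\bar\ell),\qquad \bar\ell(0)=1,\quad \bar R(0)=R_*. \tag{7}$$

*Proof.* We derive estimates up to a stopping time, and then show that w.h.p. this time is infinite. Put

$$t_0=\sigma^{-8/5},\qquad t_1=\sigma^{-5/2},\qquad t_2=\sigma^{-7},\qquad a=\sigma/\sqrt\Lambda\le1.$$

Let $\xi_*=(\rho I+S)^{-1}x_*$, $\tilde x=x-x_*$ and $\tilde\xi=\xi-\xi_*$. Then

$$x=(\rho I+S)\xi+b\eta,\qquad \tilde x=(\rho I+S)\tilde\xi+b\eta,\qquad \dot{\tilde\xi}=S\tilde\xi+b\eta. \tag{8}$$

Define $Q=\int^t\xi\xi^*$, $\Xi=\int^t\xi\eta$ and $R=\int^t\eta^2-\Xi^*Q^{-1}\Xi$. The normal equations contain

$$cQ+(1-\ell)\Xi^*=\sigma\int^t\nu\xi^*. \tag{9}$$

Differentiating all the normal equations, with residual $\epsilon=v^f+c\xi-\ell\eta$, gives

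$$\dot\ell=\epsilon\,(\eta-\xi^*Q^{-1}\Xi)/R,\qquad \dot c=(\dot\ell\,\Xi^*-\epsilon\,\xi^*)Q^{-1}. \tag{10}$$

*Step 1: the stopping time.* On $[0,t_0]$, Theorem 1(a) and (4) give $\Delta\prec\sigma\sqrt{1+t}$ and $\Delta V\prec\sigma$. Hence $\ell=1+\mathsf o$, $c\prec\sigma$ and $\Delta\chi_m\prec\sigma$. By (2), $x-x_m\prec\sigma$. Also $Q\ge tI/C$ and $R\ge1/C$ by (4).

For a constant $C_0$ chosen later, let $\bar t$ be the first time $t\ge t_0$ at which one of the following fails:

- (B1) $\Lambda>t^{-5/8}$ and $\ell<\min\{1+\epsilon_0,\ C_0(\sigma^2t)^{-9/20}\}$;
- (B2) $|c|<C_0\sigma\sqrt\Lambda$ and $\operatorname{Re}\lambda_j>\Lambda/C_0$;
- (B3) $Q>tI/C_0$ and $R>(1+\sigma^2t)/C_0$;
- (B4) $|\dot c|+|\dot\ell|<\ell\Lambda t^{-1/32}$.

All estimates below are for $t\le\bar t$, and constants may depend on $C_0$ unless stated otherwise. By (B4), $\ell$ stays positive, and $\ell,\Lambda,a$ have logarithmic derivatives that are $\mathsf o$. Bounds in terms of these quantities therefore pass through the filter.

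*Step 2: pointwise estimates.* Let $A^*P+PA=-I$. Lemma 2 gives $P\le CI/\Lambda$. Since $A+A^*=O(\Lambda)$, also $P\ge I/(C\Lambda)$. By (B4), $\dot P=\mathsf o$.

The process $W=\Lambda^2\tilde x^*P\tilde x/\sigma^2$ is thus comparable to $|\tilde x|^2/a^2$. We have $d\tilde x=(A\tilde x-bcx_*)\,dt+\sigma b\,d\beta$ and $|c|\le C_0\Lambda a$. By Itô's formula, $W$ has drift at most $\Lambda(C-W/C)$ and quadratic variation rate at most $C\Lambda W$. For a small constant $\alpha>0$, the drift of $e^{\alpha W}$ is then bounded above by a constant. The maximal inequality on dyadic horizons, together with $W(t_0)\prec1$, gives $W\prec1$.

Using $v=-h\tilde x-cx_*$ and (8), we obtain

$$\tilde x,\tilde\xi\prec a,\qquad v,v^f\prec\sigma\sqrt\Lambda,\qquad \eta\prec\sigma,\qquad \xi\prec1. \tag{11}$$

By Step 1 these bounds also hold on $[0,t_0]$, up to exponentially decaying transients.

Itô's formula for $\nu\xi$ gives

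$$\sigma\int^t\nu\xi=(\rho I-S)^{-1}b\;\sigma\!\int^t\nu\eta+O_\prec(\sigma\sqrt{1+t}), \tag{12}$$

and the same identity holds with $\tilde\xi$ in place of $\xi$ on $[0,t]$. Split $\xi\eta=\xi_*\eta+\tilde\xi v^f+\sigma\tilde\xi\nu$. The first term has integral $\prec1$, because $\bar b_jx_{*j}\eta$ is the derivative of $x_{*j}\overline{\xi_j}$. Bound the other two by (11) and (12), and insert the result in (9), using $|1-\ell|\prec\min(1,\sigma\sqrt t)$. For $t\ge t_0/2$ this gives

$$\Xi\prec1+\sigma^2t,\qquad c\prec\sigma^2+\sigma/\sqrt t. \tag{13}$$

Now (10) and (B3) give $\dot\ell\prec|\epsilon|/(\sigma t)$ and $\dot c\prec|\epsilon|/t$. Write

$$\epsilon=-\ell(\eta+k\tilde\xi)+\tilde\epsilon,\qquad \tilde\epsilon=v^f+h\xi-\ell k\xi_*.$$

By (5),

$$\dot{\tilde\epsilon}+\rho\tilde\epsilon=\dot c\,\xi+\dot\ell\,k\tilde\xi\prec\frac{\ell a+|\tilde\epsilon|}{t\sqrt\Lambda}.$$

Since $t\sqrt\Lambda\ge t^{11/16}$, we may integrate from $t_0/2$ and absorb the term $|\tilde\epsilon|$. For $t\ge t_0$,

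$$\tilde\epsilon\prec\frac{\ell a}{t\sqrt\Lambda},\qquad \dot c\prec\frac{\ell a}t,\qquad \dot\ell\prec\frac{\ell}{t\sqrt\Lambda}\le\ell\Lambda t^{-1/16}. \tag{14}$$

In particular, w.h.p. (B4) never fails, and (B1)–(B3) hold at $t_0$ if $C_0$ is large.

*Step 3: averaging.* Call an adapted process $G$ *slow* if $G\prec1$ and $\dot G\prec\Lambda t^{-1/16}$. Products of slow processes are slow. By (14) and Lemma 2, the following are slow:

- $a$, $\sqrt\Lambda$, $h/\Lambda$, $\theta_j$ and $(1-\theta_j)/a=c_j/(ah_j)$;
- $tQ^{-1}$, and $\sigma^2t/R$, since $\dot R=(\eta-\xi^*Q^{-1}\Xi)^2\prec\sigma^2$;
- $\Lambda$ times the inverses of the maps $Y\mapsto AY+YA^*$ and $Y\mapsto AY+YS^*$;
- the running mean $\langle f\rangle=t^{-1}\int_0^tf$ of any bounded function $f$ of the gains, where we set $f=f(t_0)$ on $[0,t_0]$.

Write $f\simeq f'$ if $\int_{t_0}^tG(f-f')\prec t^{15/16}$ for every slow $G$. This relation is preserved under multiplication by slow processes, and terms $\prec t^{-1/16}$ may be dropped.

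Suppose that $d\Phi=f\,dt+g\,d\beta$ with $\Phi\prec1/\Lambda$ and $g\prec\Lambda^{-1/2}$. Then $f\simeq0$. Indeed, by (B1),

$$\int Gf\,dt=[G\Phi]-\int\dot G\Phi\,dt-\int Gg\,d\beta\prec t^{5/8}+t^{15/16}+t^{13/16}.$$

Let $y=x-\operatorname{diag}(\theta_j)x_*$. Then $v=-hy$, $y\prec a$, $\dot\theta_j\prec a\Lambda t^{-1/16}$, and

$$dy=\big(Ay-\operatorname{diag}(\dot\theta_j)x_*\big)dt+\sigma b\,d\beta.$$

We apply the rule to six choices of $\Phi$, in order. Drifts are listed up to $O_\prec(t^{-1/16})$.

| $\Phi$ | Drift | Conclusion |
|---|---|---|
| $x_*x_*^*$ | $Sx_*x_*^*+x_*x_*^*S^*$ | $x_*x_*^*\simeq I$ |
| $yx_*^*/(a\Lambda)$ | $(Ayx_*^*+yx_*^*S^*)/(a\Lambda)$ | $yx_*^*/a\simeq0$ |
| $yy^*/\sigma^2$ | $(Ayy^*+yy^*A^*)/\sigma^2+bb^*$ | $yy^*/a^2\simeq\Lambda\Sigma$ |
| $x_{*j}\overline{\tilde\xi_j}/(\sigma\sqrt\Lambda)$ | $\bar b_jx_{*j}\eta/(\sigma\sqrt\Lambda)$ | $x_*\eta/(\sigma\sqrt\Lambda)\simeq0$ |
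| $y\eta/\sigma^2$ | $((A-\rho I)y\eta-yy^*h^*)/\sigma^2+b$ | $y\eta/\sigma^2\simeq\zeta$ |
| $\eta^2/\sigma^2$ | $1-2(\rho\eta^2+hy\eta)/\sigma^2$ | $\eta^2/\sigma^2\simeq\mathsf g$ |

Since $\tilde x=y-\operatorname{diag}(1-\theta_j)x_*$, the identities (8) and Lemma 2 give

$$\tilde\xi\eta/\sigma^2\simeq\mathsf f,\qquad \xi\xi^*\simeq\operatorname{diag}\Big(\frac{|\theta_j|^2+w_j}{\rho^2+\omega_j^2}\Big)+O(\sigma^2),$$

$$(\eta+k\tilde\xi)\xi^*\simeq k\operatorname{diag}\Big(\frac{|\theta_j|^2-\bar\theta_j+w_j}{\rho^2+\omega_j^2}\Big)+O(\sigma^2).$$

Define $q_j=\langle|\theta_j|^2+w_j\rangle$. Integrating, and using Step 1 on $[0,t_0]$, we get

$$\frac Qt=\operatorname{diag}\Big(\frac{q_j}{\rho^2+\omega_j^2}\Big)+\mathsf o,\qquad R=R_*+\sigma^2t\langle\mathsf g\rangle+(1+\sigma^2t)\,\mathsf o,$$

$$\Xi=\sigma^2t\langle\mathsf f\rangle+O_\prec(1+\sigma^2t^{15/16}). \tag{15}$$

Next consider $t\dot\ell/\ell$ in (10). The contribution of $\tilde\epsilon$ is $\prec1/(t\Lambda)\le t^{-3/8}$. Replacing $\Xi$ by $\sigma^2t\langle\mathsf f\rangle$ costs $O_\prec(a/(\sigma^2t)+t^{-1/16})$. This is $\prec t^{-1/16}$, because $t^{5/8}\ge1/\sigma$. Hence $t\dot\ell/\ell\simeq-\hat\mu$, where

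$$\hat\mu=\frac{\sigma^2t}R\operatorname{Re}\Big[\mathsf g+k\mathsf f-\sum_jr_j\langle\mathsf f_j\rangle\frac{|\theta_j|^2-\bar\theta_j+w_j}{q_j}+\mathsf o\Big]. \tag{16}$$

An integration by parts against $1/t$ gives, uniformly on $[t_0,\bar t]$,

$$\log\ell(t)=-\int_{t_0}^t\hat\mu\,\frac{dt'}{t'}+\mathsf o. \tag{17}$$

Up to time $t_2$, an error $\mathsf o$ in $\hat\mu$ contributes only $\mathsf o\cdot\log(1/\sigma)=\mathsf o$ to (17).

*Step 4: the interval $[t_0,t_1]$.* Here $\Lambda\ge\sigma^{25/16}$ by (B1), and $c\prec\sigma^{9/5}$ by (13). So $c/(\sigma\sqrt\Lambda)$, $c/\Lambda$ and $\sigma^2/\Lambda$ are all $\mathsf o$. Consequently

$$\theta_j=1+\mathsf o,\qquad w_j=\mathsf o,\qquad q_j=1+\mathsf o,\qquad \psi_j=\psi_j^\circ+\mathsf o.$$

By Lemma 2, with $\tau=\sigma^2t$, equations (15)–(17) become

$$\log\ell=-\int_0^\tau\frac{\mathsf m(\ell)}{R_*+\int_0^{\tau'}\mathsf g_0(\ell)}\,d\tau'+\mathsf o.$$

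This is the integral form of (7) with a vanishing error. Gronwall's inequality gives the last assertion of the theorem, once $\bar t=\infty$ is established.

By (H2) and Lemma 2, $\mathsf m$ and $\mathsf g_0$ lie between positive constants. Hence $\ell\le1+\mathsf o$ and $\ell\le C(1+\tau)^{-1/C}$. Feeding this into the expansions of $\mathsf m$ and $\mathsf g_0$ shows that the integrand is $\mu_0/\tau'+O(\tau'^{-1-1/C})$ for $\tau'\ge1$. Thus $\ell$ is comparable to $(1+\sigma^2t)^{-\mu_0}$. In particular,

$$\frac1C(1+\sigma^2t)^{-3/2}\le\ell\le C(1+\sigma^2t)^{-1/2}, \tag{18}$$

with $C$ independent of $C_0$.

*Step 5: the interval $[t_1,t_2]$.* By (B1), $\Lambda$ and $\langle\sqrt\Lambda\rangle$ are $\mathsf o$ for $t\ge t_1$. Hence $R=\sigma^2t(1+\mathsf o)/(2\rho)$. By (11),

$$\sigma\int^t\nu\eta=\sigma^2\int^t\nu^2+\sigma\int^t\nu v^f=\frac{\sigma^2t}{2\rho}(1+\mathsf o).$$

Insert this, (12), (15) and the formula for $\mathsf f_j$ into (9). We obtain

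$$c_jq_j=\frac{\sigma^2\bar b_j}{2\rho}\big[\rho-i\omega_j+i(\omega_j+\rho\langle\psi_j\rangle)+\mathsf o\big],$$

and therefore

$$\lambda_j=\ell\kappa_j+\frac{\sigma^2|b_j|^2}{2q_j}\big(1+i\langle\psi_j\rangle\big)+\sigma^2\mathsf o.$$

So, up to $\mathsf o$, the number $\psi_j$ is a convex combination of $\psi_j^\circ$ and $\langle\psi_j\rangle$. Since $t\frac d{dt}\langle\psi_j\rangle=\psi_j-\langle\psi_j\rangle$, it follows that $t\frac d{dt}|\langle\psi_j\rangle-\psi_j^\circ|\le\mathsf o$. By Step 4, both $\psi_j$ and $\langle\psi_j\rangle$ equal $\psi_j^\circ+\mathsf o$ on the whole interval.

With $s=\sigma^2/\ell$ and $\vartheta_j$ as in (6), this gives

$$\lambda_j=\kappa_j\Big(\ell+\frac{\sigma^2\alpha_j}{q_j}\Big)+\sigma^2\mathsf o,\qquad \theta_j=\vartheta_j+\mathsf o,\qquad w_j=(1-\vartheta_j)q_j+\mathsf o. \tag{19}$$

Moreover, $2\rho\operatorname{Re}(r_j\mathsf f_j)=-\gamma_j+\mathsf o$, and the same holds for $\langle\mathsf f_j\rangle$. The definition of $q_j$ and (16) now yield

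$$t\dot q_j=\vartheta_j(\vartheta_j-q_j)+\mathsf o,\qquad \hat\mu=\mu(q,s)+\mathsf o.$$

Let $\tilde s=s(t_1)\exp\int_{t_1}^t\hat\mu\,dt'/t'$. By (17), $\tilde s=s(1+\mathsf o)$. As long as $q$ stays near $q^\circ(\tilde s)$, we have $\hat\mu\ge1/3$, so $\tilde s$ can serve as the independent variable. Then $q$ solves (6) with a perturbation $\mathsf o$, on an interval of logarithmic length $O(\log(1/\sigma))$. At time $t_1$, both $q_j-1$ and $s$ are $\mathsf o$. Lemma 3 gives

$$q=q^\circ(s)+\mathsf o,\qquad \tfrac12-\mathsf o\le\hat\mu\le\tfrac32+\mathsf o.$$

Hence (18) persists up to $t_2$. There $\ell\le C\sigma^{5/2}$, so $q=q^\infty+\mathsf o$ and

$$\lambda_j=\sigma^2\big(\alpha_j\kappa_j/q_j^\infty+\mathsf o\big). \tag{20}$$

*Step 6: the interval $[t_2,\infty)$.* By (B1), $\ell\le C_0\sigma^{9/4}(t/t_2)^{-9/20}$. By (14), $\int_{t_2}^{\bar t}|\dot c|=\sigma^2\mathsf o$. So (20) remains valid for all $t\in[t_2,\bar t]$.

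It follows that $\theta_j=\mathsf o$, that $w_j$ and $q_j$ equal $q_j^\infty+\mathsf o$, and that $\psi_j$ and $\langle\psi_j\rangle$ equal $\psi_j^\circ+\mathsf o$. The terms in (16) that contain $\mathsf f$ then cancel up to $\mathsf o$, and $\hat\mu=1+\mathsf o$. By (17), the upper bound in (18) persists.

*Step 7: conclusion.* We have found bounds whose constants do not depend on $C_0$:

- The upper bound in (18), with $\ell\le1+\mathsf o$, gives the second part of (B1).
- The lower bound in (18) gives $\Lambda\ge t^{-3/5}/C$ up to $t_2$. Afterwards $\Lambda\ge\sigma^2\ge t^{-2/7}$.
- Step 4, (19) and (20) give $|c|\le C\sigma\sqrt\Lambda$ and $\operatorname{Re}\lambda_j\ge\Lambda/C$, since $1/5-\mathsf o\le q_j\le1+\mathsf o$.
- Equation (15) gives $Q\ge tI/C$ and $R\ge(1+\sigma^2t)/C$.

Choose $C_0$ larger than these constants. If $\bar t$ were finite, (B1)–(B4) would all hold strictly at $\bar t$, contradicting continuity. Thus w.h.p. $\bar t=\infty$.

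On this event $\ell\to0$ and $\dot c$ is integrable. The matrix $A$ is Hurwitz by Step 1 and Lemma 2. This proves (a). The eigenvalues of $A$ are $i\omega_j-\lambda_j+O(\Lambda^2)$, so (20) gives (b).

Finally, Step 3 gives $xx_*^*\simeq\operatorname{diag}(\theta_j)$ and $xx^*\simeq\operatorname{diag}(|\theta_j|^2)+\sigma^2\Sigma$. As $t\to\infty$, we have $\theta_j\to0$, and $\sigma^2\Sigma$ converges to $\operatorname{diag}(q_j^\infty)+\mathsf o$. This proves (c). ∎

**Remark 2.** The proof shows why the final error does not vanish with the noise. By (19), the regression adds the damping $\sigma^2|b_j|^2/(2q_j)$ to mode $j$, where $q_j$ is the mean power of that mode in the record. This is exactly the damping at which the noise alone sustains the power $q_j$. As the feedforward gain decays, the loop keeps reproducing its recorded power, with noise as the source. Reducing $\sigma$ postpones the transition and shrinks the final stability margin.

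**Remark 3.** The fractions $q_j^\infty$ do not depend on the plant or on the offline record. They also do not change when $r$ is multiplied by a constant, since this only rescales $s$ in (6).

### 3.4 Verification of the assumptions

Let $q_\star$ be the limit of the solution of

$$s\frac{dq}{ds}=\frac{q^2(1-q-s)}{(q+s)^2},\qquad q(0+)=1.$$

Numerical integration gives $q_\star\approx0.53$. No proof uses this value.

**Proposition 1.** *Let $m=1$ and let $r$ have exactly $n$ spectral lines.*

- *(a) Condition (H1) implies (H2) for all sufficiently large $\rho$.*
- *(b) Condition (H1) always holds if $n\le2$.*
- *(c) If all $\kappa_j$ are real and positive, then (H1) and (H2) hold for every $\rho$, and $q_j^\infty=q_\star$ for all $j$. This is always the case for $n=1$. For any $n$ and any Hurwitz $A_m$, it is the case for a suitable choice of frequencies.*

*Proof.* (a) For $c=0$, the vector $\Sigma h^*$ is independent of $\rho$, and by Lemma 2 it is bounded uniformly in $\ell\in(0,1]$. Hence $\zeta=O(1/\rho)$, $2\rho\mathsf g=1+O(1/\rho)$ and $\mathsf f=O(1/\rho^2)$. So $2\rho\,\mathsf m\to1$ uniformly in $\ell$ as $\rho\to\infty$. Also $\gamma_j\to0$.

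(b) For $n=1$ we have $p_0=z$, $p_1=z+a_0$ and $\kappa_1=a_0>0$. For $n=2$ we have $p_0=z^2+\omega^2$ with $\omega\neq0$, and $p_1=z^2+a_1z+a_0$ with $a_0,a_1>0$. Then $p_\ell$ has positive coefficients for $0<\ell\le1$, and $\operatorname{Re}\kappa_j=a_1/2$.

(c) The function $p_\ell/p_0=1+\ell\sum_j\kappa_j/(z-i\omega_j)$ has real part at least $1$ in the closed right half-plane, away from its poles. Also $p_\ell(i\omega_j)=\ell p_1(i\omega_j)\ne0$. So $p_\ell$ is Hurwitz. On the imaginary axis $\operatorname{Re}(p_1\bar p_0)=|p_0|^2$, so $\mathsf m=\mathsf g_0>0$. Since $\gamma_j=0$, equation (6) decouples into rescaled copies of the equation for $q_\star$.

For the last claim, take for $p_0$ the even or odd part of $p_1$, whichever has degree $n$. By the Hermite–Biehler theorem [19], $(p_1-p_0)/p_0$ has $n$ simple poles on the imaginary axis, all with positive residues. ∎

## 4. Examples

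The following examples are evaluated from the theorems, not simulated.

**A set point.** Let $\dot x_m=-a_0(x_m-r)$, with $a_0>0$ and a constant $r\ne0$. Then $\mathsf g_0=\mathsf m=1/(2(\rho+a_0\ell))$, and (7) integrates to

$$\rho\big(1/\bar\ell-1\big)-a_0\log\bar\ell=\frac{\tau}{2R_*}.$$

On the time scale $\sigma^{-2}$, the pole $-a_0\bar\ell$ slides towards the origin and the feedforward gain decays with it. The final pole is $-\sigma^2a_0^2/(2q_\star r^2)$ to leading order. The state then fluctuates around zero with a standard deviation of about $0.73|r|$. As $\sigma\to0$, the long-run root-mean-square tracking error tends to about $1.24|r|$. Holding the state at zero would give a smaller error.

**A sinusoid.** Let $p_1=z^2+a_1z+a_0$ and $r=\sin\omega t$. For any $\omega\ne0$ and a fast enough filter, the characteristic polynomial moves along the segment from $p_1$ towards $z^2+\omega^2$. If $\omega^2=a_0$, this holds for every $\rho$, and the final poles are $\pm i\omega-\sigma^2a_1^2/(2q_\star)$ to leading order. Adding any fixed nonzero constant to $r$ supplies a third spectral line. By Theorem 1(b), the matching error then stays $O_P(\sigma)$ for all time.

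## 5. Conclusion

We have studied the law of [1] under dense sampling, fast adaptation and white noise in the input channels. A finitely exciting record keeps the matching error small for a time of order $o(\sigma^{-2})$. Robustness for records of arbitrary length holds exactly when the reference model is persistently excited. For single-input systems that lack one spectral line and satisfy (H1) and (H2), unlimited recording turns the loop into a stable noise-driven oscillator at the reference frequencies, whose power does not vanish with the noise.

Several cases remain open. Lemma 1 transfers the results to the sampled law for each finite record, but not uniformly in its length. We have not treated noise outside the input channels, which occurs in the aircraft example of [1]. Nor have we determined the final behaviour with several inputs, with fewer than $n$ spectral lines, or when (H1) or (H2) fails.
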